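# Optimal Uniform Convergence Rates of Partitioning Estimators of Growing Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform convergence theory of partitioning estimators keeps the order of the local polynomial fixed. This paper lets the order grow. The data are i.i.d., the covariate density is bounded above and away from zero on a $d$-dimensional cube, and the errors have a bounded conditional moment of order at least two. We obtain a finite-sample uniform error bound, for the regression function and its derivatives, that is explicit in both the number of cells and the order. It contains the uniform rate of Cattaneo and Farrell (2013) as a special case. When each polynomial is fitted on a cell together with its neighbors, the optimized bound is the minimax rate over every class defined by a log-convex sequence of derivative bounds, with constants that do not depend on the sequence. Attaining this rate requires knowledge of the sequence and more than $2+d/\beta$ error moments, where $\beta\le\infty$ is the number of bounded derivatives. Stone's rate and the exact rates for Gevrey, analytic and entire functions all follow from one formula.

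**Keywords:** nonparametric estimation, partitioning, uniform convergence, growing order, minimax rates, Gevrey classes.

**JEL Classification:** C14.

## 1 INTRODUCTION

Uniform convergence rates for a regression function and its derivatives underlie much of nonparametric and semiparametric inference. The partitioning estimator is among the simplest procedures for which such rates are known. Each of the $d$ axes is cut into $J$ intervals, and a polynomial of degree less than $K$ is fitted by least squares in each cell. Cattaneo and Farrell (2013, Theorem 2) showed that this estimator can attain the optimal uniform rate of Stone (1982) under suitable moment conditions.[^1]

That theorem holds $K$ fixed, as do its later extensions to other locally supported bases. The best rate it gives for derivatives of order $s$ is therefore $(\log n/n)^{(K-s)/(2K+d)}$, however smooth the regression function is. It does not say how the error depends on $K$, how fast $K$ may grow, or what accuracy is possible when it does.

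This paper answers these questions for i.i.d. data with a covariate density bounded above and away from zero on a cube. There are four results.

First, we bound the uniform error for all $J$ and $K$. The leading stochastic term is
$$
(JK^2)^{s+d/2}\sqrt{(1+\log J)/n}.
$$
No factor $\log K$ appears in this term or in the accompanying rate restriction, and the term is exact under Gaussian errors.

Second, fitting each polynomial on a cell and its neighbors replaces $1+\log J$ by $1+K^{-\theta}\log J$, where $\theta=1$ if $d\ge2$ and $\theta=1+2s$ if $d=1$.

Third, the resulting bound cannot be improved by any estimator. Suppose that the derivatives of order $k$ are bounded by $M_k$, where $(M_k)$ is any log-convex sequence whose terms may be infinite beyond some order $\beta>s$. If the errors have more than $2+d/\beta$ bounded conditional moments, the minimax uniform rate is
$$
\min_{J\ge 1,\;K>s}\;(JK^2)^s\left\{\sqrt{\frac{(JK^2)^d\,(1+K^{-\theta}\log J)}{n}}+\frac{M_K}{(JK)^K}\right\}.
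$$
This formula returns Stone's rate when $\beta$ is finite. For the Gevrey class $M_k=(k!)^\gamma$, $\gamma\ge1$, it gives $(\log n)^{(1+\gamma)(s+d/2)}/\sqrt n$.

Fourth, the overlap is needed. On Gevrey classes with $\gamma>1$ and under Gaussian errors, the ordinary estimator loses a factor $\sqrt{\log\log n}$ for every deterministic tuning that obeys the rate restriction.

The optimal tuning depends on $(M_k)$, and adaptation to an unknown sequence is not studied here. For fixed $K$ we claim no new rate.

Section 2 defines the estimators and reviews earlier work. Section 3 states the results. All proofs are in the appendix.

[^1]: Theorem and assumption numbers refer to the version of that paper dated October 5, 2011.

## 2 PARTITIONING ESTIMATORS AND EARLIER WORK

### 2.1 THE ESTIMATORS

Let $\mathcal X=[0,1]^d$ and fix an integer $s\ge0$. For a multi-index $m\in\mathbb Z_+^d$, write $|m|=m_1+\dots+m_d$. Put $[\mu]_0=\|\mu\|_\infty$. For $k\ge1$, let $[\mu]_k$ be the smallest Lipschitz constant, in the $\ell_1$ distance, shared by all partial derivatives of $\mu$ of order $k-1$, with $[\mu]_k=\infty$ if there is none. If $\mu$ is $k$ times continuously differentiable, then $[\mu]_k=\max_{|m|=k}\|\partial^m\mu\|_\infty$. Given a sequence $M=(M_k)_{k\ge0}$ with values in $(0,\infty]$, define
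$$
\mathcal F(M)=\{\mu:[\mu]_k\le M_k\text{ for all }k\ge0\}.
$$

**Assumption 1.**

- (a) The pairs $(Y_i,X_i)$, $i\le n$, are independent copies of $(Y,X)$, where $Y=\mu(X)+\varepsilon$ and $\mathbb E[\varepsilon\mid X]=0$.
- (b) $X$ takes values in $\mathcal X$ and has a density $f$ with $0<\underline f\le f\le\bar f<\infty$.
- (c) $\mathbb E[|\varepsilon|^p\mid X]\le\sigma^p$ for some $p\ge2$ and $\sigma>0$.
- (d) $\mu\in\mathcal F(M)$, where $M_0,\dots,M_{s+1}$ are finite.

**Remarks on Assumption 1.**

- i. Parts (a)–(c) follow from the conditions of Cattaneo and Farrell (2013), with $p=2+\eta$ in their notation and the support rescaled. The density need not be continuous.
- ii. Part (d) covers finite and infinite smoothness together. Let $\beta=\sup\{k:M_k<\infty\}$. The bias rate in Cattaneo and Farrell (2013) corresponds to Lipschitz derivatives of order $S$, that is, to $\beta=S+1$. When all $M_k$ are finite, $\mathcal F(M)$ is a ball in a Denjoy–Carleman class.
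- iii. The lower bounds are proved in the *Gaussian case*, in which $\varepsilon$ is independent of $X$ and normal with mean zero and $\mathbb E|\varepsilon|^p=\sigma^p$.

Fix $\kappa\ge1$. Cut each axis into $J\ge1$ intervals with lengths in $[1/(\kappa J),\kappa/J]$, and let $P_1,\dots,P_{J^d}$ be the resulting product cells. Attach to each cell a window $W_j\supseteq P_j$, and compute
$$
\hat q_j\in\arg\min_{\deg q<K}\ \sum_{i=1}^n\mathbb 1_{W_j}(X_i)\,(Y_i-q(X_i))^2, \tag{1}
$$
where $\deg$ is the total degree. The estimate equals $\hat q_j$ on $P_j$, and its derivatives are taken cell by cell.

The choice $W_j=P_j$ gives the *ordinary* partitioning estimator $\hat\mu$. The *overlapping* estimator $\tilde\mu$ forms $W_j$ by joining each side of $P_j$ to the adjacent intervals on its axis. Both estimators are piecewise polynomials on the same partition. Errors are measured by
$$
\|g\|_{s,\infty}=\max_{|m|\le s}\ \sup_{x\in\mathcal X}|\partial^mg(x)|.
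$$

Overlap is useful because a polynomial fit of high degree is much noisier at the ends of an interval than inside it. Its resolution is of order $JK$ in the interior and $JK^2$ at the ends. The ordinary estimator incurs the end effect at every cell boundary. The overlapping estimator incurs it only at the boundary of $\mathcal X$.

### 2.2 RELATED LITERATURE

For fixed order, the uniform theory of partitioning estimators was extended to splines and wavelets by Belloni, Chernozhukov, Chetverikov, and Kato (2015) and Chen and Christensen (2015). The latter obtain Stone's rate with $2+d/\beta$ moments. Cattaneo, Farrell, and Feng (2020) cover general partitioning-based series, and Cattaneo, Feng, and Shigida (2025) cover M-estimators. The order of the local basis is a constant in these two papers.

General series theory does allow the degree to grow (Newey 1997; Belloni et al. 2015; Chen and Christensen 2015). Its sharpest stochastic term is $\xi\sqrt{\log D/n}$, where $D$ is the number of basis functions and $\xi$ is the largest Euclidean norm of the orthonormalized basis vector. It requires $\xi^2\log D$ to be small relative to $n$; see also Cohen, Davenport, and Leviatan (2013). For piecewise polynomials, $\xi^2\asymp(JK^2)^d$ and $\log D\asymp\log(JK)$. We replace $\log(JK)$ by $1+K^{-\theta}\log J$ in the error bound, and prove that no further gain is possible. Maran and Szepesvári (2026) study how least squares amplifies approximation error as the degree grows.

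The closest minimax result known to us is due to Ibragimov (2001). He treats analytic functions on an interval in the white noise model, where the uniform rate corresponds to $\log n/\sqrt n$ and is driven by the endpoints. The use of Legendre expansions to capture that effect appears in his work. Golubev, Levit, and Tsybakov (1996) and Lepski and Levit (1998) study analytic and infinitely differentiable functions in settings without a boundary. Zhu (2021) studies integrated squared error when the degree of smoothness grows. We know of no earlier determination of the uniform minimax rate on a cube for general derivative bounds.

Two further ideas are borrowed. Refining the mesh and raising the degree together is the *hp* method of numerical analysis (Schwab 1998). Fitting on a larger region than the one where the fit is used is the principle of local polynomial regression (Stone 1982).

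## 3 CONVERGENCE RATES

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(d,s,p,\underline f,\bar f,\kappa)$. In particular, they do not depend on $n$, $J$, $K$, $\sigma$ or $M$. Define
$$
\Delta=\frac{(JK^2)^d}{n},\qquad
\theta=\begin{cases}1+2s,&d=1,\\1,&d\ge2,\end{cases}\qquad
C_0=3e\kappa d.
$$

### 3.1 UNIFORM CONVERGENCE

The first theorem holds for every sample size. Let
$$
H=(J\zeta)^{d/p}\Delta^{1/2-1/p},
$$
where $\zeta=1$ if $p>2$ and $\zeta=1+\log K$ if $p=2$.

**Theorem 1.** *Let Assumption 1 hold, and let $k$ and $K$ be integers with $s<k\le K$. For every $T\ge1$, with probability at least $1-CT^{-p}-CJ^de^{-c/\Delta}$,*
$$
\|\hat\mu-\mu\|_{s,\infty}\le C(JK^2)^s\left\{T\sigma\sqrt\Delta\,\big(\sqrt\Lambda+H\big)+K^dM_k\Big(\frac{C_0}{Jk}\Big)^k\right\}, \tag{2}
$$
*where $\Lambda=1+\log J$. The same statement holds for $\tilde\mu$ with $\Lambda=1+K^{-\theta}\log J$.*

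The term $J^de^{-c/\Delta}$ vanishes under the rate restriction
$$
J^dK^{2d}(1+\log J)=o(n). \tag{3}
$$
For fixed $K$, this is the restriction of Cattaneo and Farrell (2013). For $J=1$, which is global polynomial regression, it reads $K^{2d}=o(n)$.

To recover their Theorem 2, fix $K$, let $J\to\infty$ under (3), and take $k=(S+1)\wedge K$ and $p=2+\eta$. The square of the bound in (2) is then of order
$$
J^{2s}\left\{\frac{J^d\log J}{n}+\frac{J^{2d}}{n^{2-2/p}}+J^{-2k}\right\}.
$$
For their parameter $\xi\in[0,1\wedge\eta]$, their additional rate restriction implies $(J^d/\log J)^\xi=O(n^{1-2/p})$. The first two terms in braces are thus $O(J^{(2-\xi)d}(\log J)^\xi/n)$, which is their bound.

### 3.2 OPTIMAL RATES UNDER GENERAL SMOOTHNESS

For real $J\ge1$ and integers $K>s$, let
$$
V_n(J,K)=\frac{\sigma}{\sqrt n}(JK^2)^{s+d/2}\sqrt{1+K^{-\theta}\log J},\qquad
B(J,K)=(JK^2)^s\frac{M_K}{(JK)^K},
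$$
and define
$$
r_n=\min_{J\ge1,\;K>s}\ \{V_n(J,K)+B(J,K)\}. \tag{4}
$$
The minimum is attained because $V_n$ diverges with $J$ and $K$. Let $(J_n^*,K_n^*)$ be a minimizer. We call $M$ *log-convex* if $k\mapsto\log M_k$ is a convex function with values in $(-\infty,\infty]$.

**Theorem 2.** *Let Assumption 1 hold with $M$ log-convex.*

*(a) Suppose that $p>2+d/\beta$, where $d/\infty=0$. Compute $\tilde\mu$ with $K=K_n^*$ and $J=\lceil C_1J_n^*\rceil$, where $C_1=(e^dC_0)^{s+1}$. Then, for every $T\ge1$,*
$$
\limsup_{n\to\infty}\ \sup\ \mathbb P\big[\|\tilde\mu-\mu\|_{s,\infty}>Tr_n\big]\le CT^{-p},
$$
*where the supremum is over all distributions that satisfy Assumption 1.*

*(b) In the Gaussian case, for every density $f$ that satisfies Assumption 1(b),*
$$
\liminf_{n\to\infty}\ \inf_{(\check\mu_m)}\ \sup_{\mu\in\mathcal F(M)}\mathbb P\Big[\max_{|m|\le s}\|\check\mu_m-\partial^m\mu\|_\infty\ge cr_n\Big]\ge\frac13,
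$$
*where the infimum is over all estimators of the derivatives $\partial^m\mu$, $|m|\le s$.*

Thus $r_n$ is the minimax rate, and a least squares fit attains it. For classes of infinitely differentiable functions, any moment of order greater than two suffices. The lower bound does not use compactly supported perturbations, so it also covers quasi-analytic classes, which contain none.

The formula simplifies when $M_k$ grows no faster than $e^{Ck^2}$. In that range the factor $1+K^{-\theta}\log J$ stays bounded at the optimum, so no logarithmic price is paid for uniformity.

**Corollary 1.** *Suppose that $M$ is finite and log-convex, with $\sup_{k\ge1}k^{-2}\log M_k<\infty$. Then, up to constants that may depend on $M$ and $\sigma$,*
$$
r_n\asymp\frac{\Omega_n^{s+d/2}}{\sqrt n},\qquad
\Omega_n=\min_{k>s}\ k\max\big\{k,(\sqrt n\,M_k)^{1/k}\big\}.
$$

Three examples illustrate these results.

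**Example: Finite Smoothness.** Let $\sigma=1$, and let $M_k=1$ for $k\le\beta$ and $M_k=\infty$ otherwise. For large $n$, the minimizer in (4) has $K=\beta$ and $\log J\sim\log n/(2\beta+d)$, since other choices give a slower power of $n$. Put $\omega=J\beta$ and $b_n=\beta^{d-\theta}\log n/\{(2\beta+d)n\}$. The criterion is then
$$
(1+o(1))\,\beta^s\big(\sqrt{b_n}\,\omega^{s+d/2}+\omega^{s-\beta}\big).
$$
The minimum of the bracket lies between one and two times $b_n^{(\beta-s)/(2\beta+d)}$. Hence, for each $\beta$ and all large $n$,
$$
r_n\asymp\beta^{\,s+(d-\theta-1)/2}\Big(\frac{\log n}{n}\Big)^{(\beta-s)/(2\beta+d)},
$$
with constants that do not depend on $\beta$. This is Stone's rate together with the order of its constant, which is $\beta^{-1/2}$ if $d=1$ and $\beta^{s+d/2-1}$ if $d\ge2$. ■

**Example: Gevrey, Analytic and Entire Functions.** Let $M_k=A^{k+1}(k!)^\gamma$ with $A>0$ and $\gamma\ge0$. Then $\Omega_n\asymp\min_k\max\{k^2,k^{1+\gamma}n^{1/(2k)}\}$. The minimum is attained at $k\asymp\log n$ if $\gamma\ge1$, and at $k\asymp\log n/\log\log n$ if $\gamma<1$. Therefore
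$$
r_n\asymp
\begin{cases}
n^{-1/2}(\log n)^{(1+\gamma)(s+d/2)},&\gamma\ge1,\\[2pt]
n^{-1/2}(\log n/\log\log n)^{2s+d},&0\le\gamma<1.
\end{cases}
$$
The case $\gamma=1$ consists of analytic functions, and for $d=1$, $s=0$ it agrees with Ibragimov (2001). When $\gamma\le1$ and $p>2$, Theorem 1 attains the rate with bounded $J$, so the ordinary estimator is optimal as well. When $\gamma>1$, the rate is attained by $\tilde\mu$ with $K\asymp\log n$ and $J\asymp(\log n)^{\gamma-1}$. ■

**Example: The Edge of Corollary 1.** Let $M_k=e^{k^2}$ and $k_*=\sqrt{(\log n)/2}$. Since $k+(\log n)/(2k)=\sqrt{2\log n}+(k-k_*)^2/k$, we have
$$
r_n\asymp n^{-1/2}\Big(\sqrt{\log n}\;e^{\sqrt{2\log n}}\Big)^{s+d/2}.
$$
At the same $J$ and $K$, a bound carrying the factor $\sqrt{\log(JK)}$ is larger by $(\log n)^{1/4}$. ■

### 3.3 THE COST OF DISJOINT FITTING

The last theorem shows that the two values of $\Lambda$ in Theorem 1 reflect a real difference between the estimators.

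**Theorem 3.** *Let Assumption 1 hold in the Gaussian case, and let $J=J_n$ and $K=K_n>s$ be deterministic sequences that satisfy (3).*

*(a) For every $\mu\in\mathcal F(M)$,*
$$
\liminf_{n\to\infty}\ \mathbb P\Big[\|\hat\mu-\mu\|_{s,\infty}\ge c\,\sigma(JK^2)^s\sqrt{\Delta(1+\log J)}\Big]\ge\frac12.
$$

*(b) If $M_k=(k!)^\gamma$ with $\gamma>1$, then there is $c'>0$, which may also depend on $\gamma$ and $\sigma$, such that*
$$
\liminf_{n\to\infty}\ \sup_{\mu\in\mathcal F(M)}\mathbb P\Big[\|\hat\mu-\mu\|_{s,\infty}\ge c'r_n\sqrt{\log\log n}\Big]\ge\frac12.
$$

The order in part (b) is attained. Indeed, apply Theorem 1 with $p>2$, $k=K=\lceil\log n\rceil$, and $J$ a large multiple of $(\log n)^{\gamma-1}$.

## A PROOF OF THEOREMS

For vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. We use two published inequalities.

The first is the Fuk–Nagaev inequality (Nagaev 1979, Corollary 1.8). For independent centered random variables $Z_i$, $p\ge2$ and $t>0$,
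$$
\mathbb P\Big[\Big|\sum_iZ_i\Big|>t\Big]\le Ct^{-p}\sum_i\mathbb E|Z_i|^p+2\exp\Big\{-\frac{ct^2}{\sum_i\mathbb EZ_i^2}\Big\}. \tag{A.1}
$$

The second is the matrix Bernstein inequality with intrinsic dimension (Minsker 2017; Tropp 2015, Theorem 7.7.1). Let $Z_i$ be independent centered symmetric matrices with $\|Z_i\|\le b$ and $\sum_i\mathbb EZ_i^2\preceq\Sigma$. For $t\ge\|\Sigma\|^{1/2}+b/3$,
$$
\mathbb P\Big[\Big\|\sum_iZ_i\Big\|\ge t\Big]\le8\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big\{-\frac{t^2/2}{\|\Sigma\|+bt/3}\Big\}. \tag{A.2}
$$

Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. The vector
$$
R(u)=\Big(\prod_{\ell=1}^dL_{k_\ell}(u_\ell)\Big)_{k_1+\dots+k_d<K}
$$
is an orthonormal basis for the polynomials of total degree less than $K$ on $[0,1]^d$. For a window $W$, rescale each axis so that $W$ becomes the unit cube, and write $u$ and $U_i$ for the images of $x$ and $X_i$. Define
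$$
N_W=n\operatorname{vol}(W),\qquad
\hat G_W=\frac1{N_W}\sum_{i=1}^n\mathbb 1_W(X_i)R(U_i)R(U_i)'.
$$
For both estimators, $K^{2d}/N_W\asymp\Delta$. Finally, for $z\in[0,1]$, put
$$
\nu(z)=\max\big\{1,K\sqrt{z(1-z)}\big\}\in[1,K].
$$

### A.1 PRELIMINARY LEMMAS

**Lemma A.1.** *(a) For $|m|\le s$,*
$$
\|\partial^mR(u)\|^2\le CK^{2d+4|m|}\prod_{\ell=1}^d\nu(u_\ell)^{-1-2m_\ell}.
$$

*(b) For all $0\le j\le k$,*
$$
\|L_k^{(j)}\|_\infty=(-1)^{k-j}L_k^{(j)}(0)=\sqrt{2k+1}\,\frac{(k+j)!}{j!\,(k-j)!}\le\sqrt{2k+1}\,\frac{(k+1)^{2j}}{j!}.
$$
*If $j\le s$, then also $\|L_k^{(j)}\|_\infty\ge c(k+1)^{2j+1/2}$.*

*Proof.* In terms of Jacobi polynomials,
$$
L_k^{(j)}(z)=\sqrt{2k+1}\,\frac{(k+j)!}{k!}\,P^{(j,j)}_{k-j}(2z-1).
$$
By Szegő (1975, Theorems 7.32.1 and 7.32.2), $|P_r^{(j,j)}|$ is largest on $[-1,1]$ at the endpoints, where it equals $\binom{r+j}{j}$, and
$$
|P_r^{(j,j)}(\cos\vartheta)|\le C_j\min\big\{(r+1)^j,\ (r+1)^{-1/2}(\sin\vartheta)^{-j-1/2}\big\},\qquad 0\le\vartheta\le\pi.
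$$
The first fact gives the equalities in (b). The ratio $(k+j)!/(k-j)!$ equals $\prod_{i=0}^{j-1}(k-i)(k+1+i)$. Each pair of factors is at most $(k+1)^2$ and at least $(k+1)^2/(j+1)$, which gives the two inequalities.

For (a), put $2z-1=\cos\vartheta$, so that $\sin\vartheta=2\sqrt{z(1-z)}$. For $k<K$ and $j\le s$, the second fact gives $L_k^{(j)}(z)^2\le CK^{2j}(K/\nu(z))^{2j+1}$. Sum over $k<K$ and multiply over the coordinates. $\square$

The next lemma treats separately the parts of a window at different distances from its boundary. The basis is large only on parts that contribute little to the trace, and this removes the factor $\log K$ from the rate restriction.

**Lemma A.2.** *Let $\mathcal E$ be the event that $\tfrac12\underline fI\preceq\hat G_W\preceq2\bar fI$ for all $J^d$ windows. Then $\mathbb P[\mathcal E^c]\le CJ^de^{-c/\Delta}$. On $\mathcal E$, each window contains at most $2\bar fN_W$ observations.*

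*Proof.* By enlarging $C$, we may assume that $\Delta$ is smaller than any given constant. Fix $W$. Since $\underline fI\preceq\mathbb E\hat G_W\preceq\bar fI$, it is enough to bound the probability that $\|\hat G_W-\mathbb E\hat G_W\|>\underline f/2$.

For $a\in\mathbb Z_+^d$, let
$$
S_a=\{u:2^{a_\ell}\le\nu(u_\ell)<2^{a_\ell+1}\text{ for all }\ell\}.
$$
These sets partition the cube, and $\operatorname{vol}(S_a)\le C4^{|a|}K^{-2d}$. By Lemma A.1(a), $\|R\|^2\le CK^{2d}2^{-|a|}$ on $S_a$.

Put $D_i=N_W^{-1}\mathbb 1\{X_i\in W,\ U_i\in S_a\}R(U_i)R(U_i)'$ and $G_a=\sum_i\mathbb ED_i$. Then
$$
0\preceq D_i\preceq bI\ \text{ with }b=C\Delta2^{-|a|},\qquad G_a\preceq\bar fI,\qquad\operatorname{tr}G_a\le C2^{|a|}.
$$
The matrices $Z_i=D_i-\mathbb ED_i$ therefore satisfy $\|Z_i\|\le b$ and $\sum_i\mathbb EZ_i^2\preceq bG_a$. Take a unit vector $v$ and set $\Sigma=b(G_a+\bar fvv')$. Then $b\bar f\le\|\Sigma\|\le2b\bar f$ and $\operatorname{tr}\Sigma/\|\Sigma\|\le C2^{|a|}$.

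Let $t_a=c_*2^{-|a|/4}$, with $c_*$ chosen so that $\sum_at_a=\underline f/2$. For small $\Delta$, (A.2) applies with $t=t_a$ for every $a$. Hence
$$
\mathbb P\big[\|\hat G_W-\mathbb E\hat G_W\|>\underline f/2\big]\le\sum_aC2^{|a|}\exp\{-c2^{|a|/2}/\Delta\}\le Ce^{-c/\Delta}.
$$
A union bound over the windows gives the first claim. The second holds because the diagonal entry of $\hat G_W$ for the constant basis function is the number of observations in $W$ divided by $N_W$. $\square$

We now discretize the supremum with a Chebyshev grid, a classical device (Ehlich and Zeller 1964). In each interval of the partition of axis $\ell$, place $2K+1$ points at the relative positions $z_i=\sin^2(i\pi/(4K))$, $i=0,\dots,2K$. Give each point the weight $\nu(z)$, where $z$ is its relative position in the window of that interval. Let $\mathcal N_\ell$ be the list of these $J(2K+1)$ weights. The grid of a cell is the product of the grids of its sides.

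**Lemma A.3.** *(a) If $\deg q<K$, the supremum of $|q|$ over a cell is at most $5^d$ times its maximum over the grid of the cell.*

*(b) For either estimator, with the corresponding $\Lambda$,*
$$
\sum_{\nu\in\mathcal N_\ell}\nu^{-p/2}\le CJ\zeta,\qquad
\sum_{\nu\in\mathcal N_\ell}e^{-t\nu^\theta}\le Ce^{-ct}\quad\text{for }t\ge C\Lambda.
$$

*Proof.* (a) In one variable, $q(\sin^2(\vartheta/2))$ is a trigonometric polynomial of degree less than $K$. By Bernstein's inequality, its derivative is at most $K\|q\|_\infty$ in absolute value. Every $\vartheta\in[0,\pi]$ lies within $\pi/(4K)$ of a point $i\pi/(2K)$. Hence $(1-\pi/4)\|q\|_\infty\le\max_i|q(z_i)|$. Apply this to each coordinate in turn.

(b) Let $\varphi\ge0$ be nonincreasing. For the ordinary estimator, $\nu(z_i)\ge c\{1+i\wedge(2K-i)\}$, so
$$
\sum_{\nu\in\mathcal N_\ell}\varphi(\nu)\le2J\sum_{j=1}^{K+1}\varphi(cj).
$$
This gives both claims for $\hat\mu$, and also for $\tilde\mu$ when $J=1$.

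Now consider the overlapping estimator with $J\ge2$. An interval with two neighbors occupies relative positions in $[c,1-c]$ within its window, so all its weights are at least $cK$. In the first interval, the positions are $\varrho z_i$ for some $\varrho\in[c,1-c]$, so the weights are at least $c(1+i)$. The last interval is symmetric. Thus
$$
\sum_{\nu\in\mathcal N_\ell}\varphi(\nu)\le2\sum_{j=1}^{2K+1}\varphi(cj)+3JK\varphi(cK).
$$
The first claim follows because $p\ge2$. The second follows because $JK\le\exp(K^\theta\Lambda)$, so that $JKe^{-ctK^\theta}\le e^{-ct/2}$ for $t\ge C\Lambda$. $\square$

The last lemma extracts from $M$ the derivative bounds that the lower bound will use. For $\delta>0$, define
$$
\Omega(\delta)=\min_{k>s}\ k\max\big\{k,(M_k/\delta)^{1/k}\big\}.
$$
Let $K(\delta)$ be the smallest minimizer, and put $J(\delta)=\Omega(\delta)/K(\delta)^2\ge1$.

**Lemma A.4.** *Write $\Omega$, $K$ and $J$ for these quantities at a given $\delta$.*

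*(a) $\Omega$ is nonincreasing in $\delta$. As $\delta\to0$, $\Omega\to\infty$ and $\delta\Omega^s\to0$.*

*(b) $M_K(JK)^{-K}\le\delta$, with equality if $J>1$.*

*(c) $M_k\ge\delta(\Omega/k)^k$ for $s<k<\sqrt\Omega$.*

*(d) If $M$ is log-convex and $J>4$, then $M_k\ge\delta\{\Omega/(4(k\wedge K))\}^k$ for all $k>s$.*

*Proof.* Monotonicity is clear. Only finitely many $k$ have $k^2$ below a given bound, and $M_k/\delta\to\infty$ for each of them, so $\Omega\to\infty$. The choice $k=s+1$ gives $\Omega=O(\delta^{-1/(s+1)})$, which completes (a).

Part (b) restates the identity $JK=\max\{K,(M_K/\delta)^{1/K}\}$. For (c), note that $k\max\{k,(M_k/\delta)^{1/k}\}\ge\Omega>k^2$.

For (d), the condition $J>4$ gives $2K<\sqrt\Omega$, so (c) covers all $k\le2K$. Let $h(k)=\log(M_k/\delta)$. By (b) and (c),
$$
h(K)=K\log(\Omega/K),\qquad h(2K)\ge2K\log(\Omega/(2K)).
$$
If $h(2K)=\infty$, convexity gives $h(k)=\infty$ for all $k>2K$. Otherwise $\{h(2K)-h(K)\}/K\ge\log(\Omega/(4K))$, and convexity gives, for $k>2K$,
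$$
h(k)\ge h(2K)+(k-2K)\log(\Omega/(4K))\ge k\log(\Omega/(4K)).\qquad\square
$$

### A.2 UPPER BOUNDS

*Proof of Theorem 1.* The argument is the same for both estimators. Condition on the covariates and work on $\mathcal E$.

Fix a cell with window $W$ of side lengths $h_1,\dots,h_d$, a point $x$ in the closed cell, and $|m|\le s$. The fit (1) satisfies $\partial^m\hat q(x)=\sum_ia_iY_i$, where
$$
a_i=\Big(\prod_\ell h_\ell^{-m_\ell}\Big)\,\frac{\mathbb 1_W(X_i)}{N_W}\,\partial^mR(u)'\hat G_W^{-1}R(U_i).
$$
Write $\nu_\ell=\nu(u_\ell)$. By Lemmas A.1(a) and A.2,
$$
v^2:=\sum_ia_i^2=\Big(\prod_\ell h_\ell^{-2m_\ell}\Big)\frac{\partial^mR(u)'\hat G_W^{-1}\partial^mR(u)}{N_W}
\le C\Delta(JK^2)^{2|m|}\prod_\ell\nu_\ell^{-1-2m_\ell}. \tag{A.3}
$$
It follows that
$$
v^2\le C\Delta(JK^2)^{2s}\prod_\ell\nu_\ell^{-\theta}. \tag{A.4}
$$
This is immediate for $d\ge2$. For $d=1$ it holds because $JK^2/\nu_1\ge1$. The Cauchy–Schwarz inequality also gives
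$$
|a_i|\le v\,\{R(U_i)'\hat G_W^{-1}R(U_i)/N_W\}^{1/2}\le Cv\sqrt\Delta,
$$
so that $\sum_i|a_i|^p\le Cv^p\Delta^{p/2-1}$.

Let $q$ be the Taylor polynomial of $\mu$ of degree $k-1$ at a point of $W$, and put $\rho=\mu-q$. Least squares reproduces $q$, so
$$
\partial^m\hat q(x)-\partial^m\mu(x)=\sum_ia_i\varepsilon_i+\Big\{\sum_ia_i\rho(X_i)-\partial^m\rho(x)\Big\}. \tag{A.5}
$$

Consider first the term in braces. The $\ell_1$ diameter of $W$ is at most $3\kappa d/J$. Taylor's theorem and $k!\ge(k/e)^k$ give
$$
\sup_W|\partial^m\rho|\le M_k\frac{(3\kappa d/J)^{k-|m|}}{(k-|m|)!}\le M_k(Jk)^{|m|}\Big(\frac{C_0}{Jk}\Big)^k.
$$
By Lemma A.2 and (A.4), $\sum_i|a_i|\le v(2\bar fN_W)^{1/2}\le C(JK^2)^sK^d$. The term in braces is therefore at most $C(JK^2)^sK^dM_k(C_0/(Jk))^k$ in absolute value.

Next let $w=\sigma(JK^2)^s\sqrt\Delta$. Since $\theta\ge1$, $\nu_\ell\ge1$ and $\prod_\ell\nu_\ell^\theta\ge d^{-1}\sum_\ell\nu_\ell^\theta$, inequality (A.1) yields
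$$
\mathbb P\Big[\Big|\sum_ia_i\varepsilon_i\Big|>tw\ \Big|\ X_1,\dots,X_n\Big]
\le Ct^{-p}\Delta^{p/2-1}\prod_\ell\nu_\ell^{-p/2}+2\prod_\ell e^{-ct^2\nu_\ell^\theta}.
$$
Sum this bound over $|m|\le s$ and over the grids of all cells. The sum over the grids factors across the axes. By Lemma A.3(b), for $t^2\ge C\Lambda$ the total is at most
$$
Ct^{-p}(J\zeta)^d\Delta^{p/2-1}+Ce^{-ct^2}=C(H/t)^p+Ce^{-ct^2}.
$$
Choose $t=CT(\sqrt\Lambda+H)$, which makes the total at most $CT^{-p}$.

On each cell, $\sum_ia_i\varepsilon_i$ is a polynomial in $x$ of degree less than $K$. Lemma A.3(a) therefore extends the bound $tw$ from the grid to the whole cell, at the cost of a factor $5^d$. The theorem follows from (A.5) and Lemma A.2. $\square$

*Proof of Theorem 2(a).* Apply Theorem 1 with $k=K=K_n^*$ and $J=\lceil C_1J_n^*\rceil$. Since $K^d\le e^{dK}$ and $K-s\ge K/(s+1)$,
$$
(JK^2)^sK^dM_K\Big(\frac{C_0}{JK}\Big)^K\le(e^dC_0)^KC_1^{-(K-s)}B(J_n^*,K)\le r_n.
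$$
Also $V_n(J,K)\le CV_n(J_n^*,K)\le Cr_n$. It remains to show that $H\to0$ and that (3) holds.

Choose an integer $k_0>s$ with $M_{k_0}<\infty$ and $p>2+d/k_0$. Evaluating the criterion in (4) at $(n^{1/(2k_0+d)},k_0)$ gives
$$
r_n=O\big(n^{(s-k_0)/(2k_0+d)}\sqrt{\log n}\big).
$$
Because $\sigma n^{-1/2}(J_n^*K^2)^{s+d/2}\le r_n$, we obtain $JK^2=O(n^{1/(2k_0+d)}\log n)$. This implies (3). The choice of $k_0$ means that $d/(2k_0+d)<1-2/p$, and so
$$
H^2\le(JK^2)^dn^{-(1-2/p)}\to0.\qquad\square
$$

### A.3 LOWER BOUNDS

*Proof of Theorem 2(b).* We first choose an amplitude. Let
$$
\alpha_n(\delta)=\sigma n^{-1/2}\,\Omega(\delta)^{d/2}\{1+K(\delta)^{-\theta}\log J(\delta)\}^{1/2}.
$$
This quantity is at least $\sigma n^{-1/2}$. It is at most $\sigma n^{-1/2}\Omega(\delta)^{d/2}\{1+\log\Omega(\delta)\}^{1/2}$, which is nonincreasing in $\delta$. Hence there is a largest $\delta=\delta_n\in\{2^i:i\in\mathbb Z\}$ with $\delta\le\alpha_n(\delta)$, and $\delta_n\to0$.

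From now on, $\Omega$, $J$ and $K$ are evaluated at this $\delta$, so that
$$
n\delta^2\le\sigma^2\Omega^d(1+K^{-\theta}\log J). \tag{A.6}
$$
Evaluate the criterion in (4) at $(J(2\delta),K(2\delta))$. Lemma A.4(a)–(b) and the maximality of $\delta$ give
$$
r_n\le\Omega(2\delta)^s\{\alpha_n(2\delta)+2\delta\}\le4\delta\Omega^s.
$$
It therefore suffices to prove a lower bound of order $\delta\Omega^s$.

Put $c_1=e^{-d}/4$ and $Q=\lfloor\sqrt{c_1\Omega}\rfloor$. By Lemma A.4(a), for large $n$ we have $Q>s$ and $Q^2\ge c_1\Omega/2$. Define
$$
\phi=Q^{-3/2}\sum_{k<Q}(-1)^kL_k.
$$
By orthonormality and Lemma A.1(b),
$$
\int_0^1\phi^2=Q^{-2},\qquad
\|\phi^{(j)}\|_\infty\le\sqrt2\,\frac{(c_1\Omega)^j}{j!}\ \ (j\ge0),\qquad
|\phi^{(j)}(0)|\ge c\,\Omega^j\ \ (j\le s). \tag{A.7}
$$
For the last inequality, note that all nonzero terms of $\phi^{(j)}(0)$ have the same sign.

Let $c_2\le2^{-d/2}/s!$ be a small constant, chosen below. We use repeatedly that $y^j/j!\le e^y$ for $y\ge0$. We also use that the Kullback–Leibler divergence between the sample distributions under $\mu=g$ and under $\mu=0$ satisfies
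$$
\mathrm{KL}(g)\le Cn\sigma^{-2}\int_{\mathcal X}g^2.
$$

*Case 1: $\log J\le2K^\theta$.* We perturb $\mu$ near a vertex. Let
$$
g(x)=c_2\delta\prod_{\ell=1}^d\phi(x_\ell).
$$
For $|m|=k\ge1$, (A.7) gives
$$
\|\partial^mg\|_\infty\le\delta\prod_\ell\frac{(c_1\Omega)^{m_\ell}}{m_\ell!}\le\delta e^{dk}\Big(\frac{c_1\Omega}{k}\Big)^k\le\delta\Big(\frac\Omega k\Big)^k.
$$
For $s<k<\sqrt\Omega$, this is at most $M_k$ by Lemma A.4(c). Derivatives of order $k\ge\sqrt\Omega$ vanish, because $\deg g<dQ\le\sqrt\Omega$. Derivatives of order $k\le s$ are $O(\delta\Omega^s)=o(1)$. Thus $g\in\mathcal F(M)$ for large $n$.

By (A.6) and (A.7), $\mathrm{KL}(g)\le Cc_2^2n\delta^2\sigma^{-2}\Omega^{-d}\le Cc_2^2$, which is at most $1/8$ for small $c_2$. By Pinsker's inequality, the total variation distance between the two sample distributions is at most $1/4$. Moreover, $|\partial_1^sg(0)|\ge cc_2\delta\Omega^s$. Every estimator therefore errs by at least half this amount, with probability at least $3/8$, under $\mu=0$ or under $\mu=g$.

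*Case 2: $\log J>2K^\theta$.* We perturb $\mu$ at many locations along the first axis. Here $J>4$ and $\Omega\le J(\log J)^2$, so $J\to\infty$ along the sample sizes that fall in this case.

Let $j=s$ if $d=1$ and $j=0$ if $d\ge2$, so that $\theta=1+2j$. Let
$$
\psi(t)=\frac{\sin t}{t}=\frac12\int_{-1}^1e^{\mathrm ity}\,dy.
$$
All derivatives of $\psi$ are bounded by one and vanish at infinity, and $\int_{\mathbb R}\psi^2=\pi$. Choose $t_0$ with $\psi^{(j)}(t_0)\ne0$. Then choose $t_1>0$ such that $|\psi^{(j)}(t_0+t)|\le|\psi^{(j)}(t_0)|/2$ whenever $|t|\ge t_1$. With $\lambda=c_1\Omega/K$, define
$$
g_i(x)=c_2\delta K^j\,\psi(\lambda x_1-it_1+t_0)\prod_{\ell=2}^d\phi(x_\ell),\qquad i=0,\dots,\lfloor\lambda/t_1\rfloor.
$$
The number $N$ of these functions is at least $c_1J/t_1$, so $\log N\ge\frac12\log J$ for large $n$.

To check that $g_i\in\mathcal F(M)$, let $|m|=k>s$ and $\bar k=k\wedge K$. If $d\ge2$, use $\lambda\le c_1\Omega/\bar k$ and $1/m_\ell!\le e^k\bar k^{-m_\ell}$. If $d=1$, use $K^{s-k}\le\bar k^{s-k}\le s!\,e^k\bar k^{-k}$. In both cases,
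$$
\|\partial^mg_i\|_\infty\le c_22^{d/2}s!\,\delta e^{dk}\Big(\frac{c_1\Omega}{\bar k}\Big)^k\le\delta\Big(\frac{\Omega}{4\bar k}\Big)^k\le M_k,
$$
where the last step is Lemma A.4(d). Derivatives of order at most $s$ are again $O(\delta\Omega^s)=o(1)$. Hence $g_i\in\mathcal F(M)$ for large $n$.

For $i\ne i'$, evaluate $g_i-g_{i'}$ at the point $(it_1/\lambda,0,\dots,0)\in\mathcal X$, after applying $\partial_1^s$ if $d=1$ and $\partial_2^s$ if $d\ge2$. The choice of $t_1$, the identity $K\lambda=c_1\Omega$ and (A.7) give
$$
\|g_i-g_{i'}\|_{s,\infty}\ge cc_2\delta\Omega^s.
$$
Finally,
$$
\int_{\mathcal X}g_i^2\le\pi c_2^2\delta^2K^{2j}\lambda^{-1}Q^{-2(d-1)}\le Cc_2^2\delta^2K^\theta\Omega^{-d}.
$$
By (A.6), $\mathrm{KL}(g_i)\le Cc_2^2\log J$, which is at most $\frac12\log N$ for small $c_2$.

Fano's inequality (see Tsybakov 2009, Chapter 2) states that every rule for identifying $i$ has maximal error probability at least $1-\{\max_i\mathrm{KL}(g_i)+\log2\}/\log N$. This exceeds $1/3$ for large $n$. An estimator whose error is below half the separation identifies $i$, which completes the proof. $\square$

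*Proof of Theorem 3.* (a) Condition on the covariates and work on $\mathcal E$. The values of $\partial_1^s\hat q_j$ at the lower vertices of the $J^d$ cells are independent and Gaussian, because the windows are disjoint. By the identity in (A.3) and $\hat G_W\preceq2\bar fI$, each has variance at least $c\sigma^2J^{2s}\|\partial_1^sR(0)\|^2/N_W$.

Lemma A.1(b) gives $\|\partial_1^sR(0)\|^2\ge cK^{2d+4s}$. To see this for large $K$, keep the basis functions with $K/(2d)\le k_\ell<K/d$ for all $\ell$. There are at least $cK^d$ of them, and each contributes at least $cK^{d+4s}$. For bounded $K$, keep the basis function with index $(s,0,\dots,0)$.

Each variance is thus at least $w^2=c\sigma^2(JK^2)^{2s}\Delta$. A Gaussian variable with any mean and variance at least $w^2$ lies in $[-tw,tw]$ with probability at most $\mathbb P[|Z|\le t]$, where $Z$ is standard normal. Hence the conditional probability that all $J^d$ errors are at most $tw$ in absolute value is at most $\mathbb P[|Z|\le t]^{J^d}$. This is at most $1/2$ for $t=c\sqrt{1+\log J}$. By (3) and Lemma A.2, $\mathbb P[\mathcal E]\to1$.

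(b) In this part constants may depend on $\gamma$ and $\sigma$. Recall that $r_n\asymp n^{-1/2}(\log n)^{(1+\gamma)(s+d/2)}$. Let $\lambda=\{(\log n)/(4\gamma)\}^\gamma$ and
$$
\mu(x)=n^{-1/4}\cos(\lambda x_1+\varphi).
$$
Since $\lambda^k/(k!)^\gamma\le\exp(\gamma\lambda^{1/\gamma})=n^{1/4}$, this function belongs to $\mathcal F(M)$ for every phase $\varphi$.

In the cell at the origin, take the $K$th difference in $x_1$ with step $h=\min\{\pi/\lambda,1/(2\kappa JK)\}$. It annihilates polynomials of degree less than $K$. For a suitable $\varphi$, its value on $\mu$ has modulus $n^{-1/4}\{2\sin(\lambda h/2)\}^K$. The absolute values of its coefficients sum to $2^K$, so
$$
\|\hat\mu-\mu\|_\infty\ge n^{-1/4}\sin^K(\lambda h/2)\ge n^{-1/4}\min\Big\{1,\frac{\lambda}{2\pi\kappa JK}\Big\}^K.
$$
If the right side is at least $n^{-1/3}$, the claim holds for large $n$. Otherwise,
$$
JK\ge c(\log n)^\gamma\exp\{(\log n)/(12K)\}.
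$$
This gives $J\ge c(\log n)^\gamma/K$. Since $Ke^{y/K}\ge y$, it also gives $JK^2\ge c(\log n)^{1+\gamma}$.

If $K\le(\log n)^{(1+\gamma)/2}\log\log n$, then $\log J\ge c\log\log n$, because $\gamma>1$. If instead $K$ is larger, then $JK^2\ge(\log n)^{1+\gamma}(\log\log n)^2$. In either case, the bound in part (a), applied with $\mu=0$, is at least $c'r_n\sqrt{\log\log n}$. $\square$

### A.4 THE SIMPLIFIED RATE

*Proof of Corollary 1.* Here constants may depend on $M$ and $\sigma$. Note that $\Omega_n=\Omega(n^{-1/2})$. The choice $k=\lceil\sqrt{\log n}\rceil$ gives $\log\Omega_n\le C\sqrt{\log n}$. Log-convexity gives $M_k\ge M_0(M_1/M_0)^k\ge c^k$ for $k\ge1$.

Suppose that a pair $(J,K)$ satisfies
$$
\log(JK^2)\le C\sqrt{\log n},\qquad M_K(JK)^{-K}\le n^{-1/2}e^{C\sqrt{\log n}}. \tag{A.8}
$$
Then
$$
\tfrac12\log n-C\sqrt{\log n}\le K\log(JK/c)\le CK\sqrt{\log n}.
$$
Hence $K\ge c\sqrt{\log n}$ for large $n$, and in particular $K^{-\theta}\log J\le C$.

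By Lemma A.4(b), the pair $(J(n^{-1/2}),K(n^{-1/2}))$ satisfies (A.8). Substituting it in (4) gives $r_n\le Cn^{-1/2}\Omega_n^{s+d/2}$.

Now let $(J,K)=(J_n^*,K_n^*)$. The bound just proved implies $JK^2\le C\Omega_n$, and we also have $M_K(JK)^{-K}\le r_n$. So this pair satisfies (A.8) as well, and $K\ge c\sqrt{\log n}$. The second inequality in (A.8) then gives $(\sqrt n\,M_K)^{1/K}\le CJK$, so that $\Omega_n\le CJK^2$. Consequently,
$$
r_n\ge V_n(J,K)\ge cn^{-1/2}\Omega_n^{s+d/2}.\qquad\square
$$
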